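\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\est}{\mathrm{(est)}}
\newcommand{\imm}{\mathrm{(IMMRM)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uB}{\underline{B}}
\newcommand{\uS}{\underline{\Sigma}}

\title{\bf A short proof that the improved mixed model for repeated measures robustly increases precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed model for repeated measures (MMRM) is a standard analysis for longitudinal randomized trials. Wang and Du proved that a version with arm-specific slopes and covariance matrices, called IMMRM, is asymptotically at least as precise as the analysis of covariance (ANCOVA) and two usual forms of MMRM, and that all four estimators stay valid when their models are wrong. Their theorem assumes that outcomes are missing completely at random, and it allows several arms, non-monotone missingness and stratified randomization. This paper gives a short, self-contained proof of the whole theorem. We linearize only the likelihood equations for the intercepts, and write the resulting influence function as that of IMMRM plus four further terms, all five being uncorrelated. Stratified randomization deletes the last term. The ordering of the covariance matrices and the conditions for equality both follow from this one identity.
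\end{abstract}

\noindent{\it Keywords: ANCOVA, influence function, missing outcomes, stratified randomization}

\section{Introduction}

A ``working model'' in a randomized trial is a regression model that defines an estimator but is not assumed to be true. For example, blood glucose at five visits may be modeled as multivariate normal with a mean linear in baseline variables, when the only target is the average treatment effect at the fifth visit. We consider two questions about such a model: whether its estimator is valid, and whether another working model would be more precise.

\citet{WangDu} answered both questions for four models: the analysis of covariance (ANCOVA), two versions of the mixed model for repeated measures (MMRM), and their improved MMRM (IMMRM). If outcomes are missing completely at random, all four estimators are consistent and asymptotically normal, and IMMRM has the smallest asymptotic covariance matrix. Their proof is the only one we know. It extends a general theorem on M-estimators under stratified randomization \citep{WangEtAl}, inverts the Jacobians of the likelihood equations by block, Kronecker and Woodbury identities, and computes every covariance matrix. Three comparisons are then made with a lemma of matrix inequalities for non-monotone missingness, which the authors identify as the main difficulty.

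In this article, we prove the same theorem without these tools. Every working model has a free intercept for each arm and visit. The equations for these intercepts give one influence function for all four estimators, so the Jacobian is not needed. This function is the sum of five uncorrelated terms, of which the first is the influence function of IMMRM and the last is the part that stratification removes. The comparison thus amounts to dropping terms from a sum of variances, and none of the variances has to be computed. The only limit theorems we assume are the classical law of large numbers and central limit theorem. The same identity yields the conditions for equal precision, with two small corrections to their original statement.

The argument draws on earlier work. The theorem and the four influence functions are due to \citet{WangDu}. For a single visit, \citet{YeEtAl} proved that arm-specific slopes are optimal, and we follow them in using nothing about the fitted slopes except their limits. \citet{Reluga} gave a simplified, geometric proof of such dominance results for a fully observed scalar outcome and two arms. Replacing an estimated working covariance by its limit is familiar from \citet{LiangZeger}, and zero-padded inverses were used for MMRM by \citet{Schuler}. One of our orthogonality relations is the Gauss--Markov argument of \citet{Aitken}, which also underlies Lemma 1(3) of Wang and Du. The others are in the spirit of the projection methods of \citet{Robins} and \citet{Tsiatis}. Our limit theorem for stratified randomization is known, and we reprove it by combining the decomposition of \citet{BCS18,BCS19} with conditioning on the design, as in \citet{YeEtAl}. Our contribution is the common linearization and the five-term identity, which treats covariates, missed visits and strata together.

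Section~\ref{sec:example} shows the idea in a small example. Sections~\ref{sec:def} and~\ref{sec:est} give the setting and the estimators. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. All proofs are in the Supplementary Material that follows.

\section{Motivating example: a trial with two visits}\label{sec:example}

Suppose that there are no covariates, that everyone attends visit 1, and that visit 2 is attended ($M_2=1$) with probability $q$, independently of everything else. In arm $j$, let the outcomes $(Y_1,Y_2)$ have means 0, variances 1 and correlation $\rho_j$. A normal likelihood with covariance matrix $\Sigma$ estimates the mean at visit 2 by $\overline Y_2^{\,o}+c(\overline Y_1-\overline Y_1^{\,o})$, where $c=\Sigma_{12}/\Sigma_{11}$ and the superscript marks averages over completers \citep{Anderson}. Within the arm, the influence function is $cY_1+(M_2/q)(Y_2-cY_1)$, with variance
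\[
\bigl\{1+(q^{-1}-1)(1-\rho_j^2)\bigr\}+(q^{-1}-1)(c-\rho_j)^2 .
\]
In the limit, ANCOVA uses $c=0$, MMRM uses an average of the $\rho_j$ over arms, and IMMRM uses $c=\rho_j$. For every $c$, the random weights on $(Y_1,Y_2)$ have mean $(0,1)$ and vanish at a missed visit, and a wrong $c$ only adds an uncorrelated error. These two properties of the weights are all that the general comparison needs.

\section{Definition and assumptions}\label{sec:def}

\subsection{Data generating distributions}

The trial has arms $j=0,\dots,J$, with $J\ge1$, and visits $t=1,\dots,K$. Participant $i$ has baseline variables $X_i\in\mathbb R^p$ and, for each arm, potential outcomes $Y_i(j)\in\mathbb R^K$ and attendance indicators $M_i(j)\in\{0,1\}^K$. Let $W_i$ collect all these variables. With $A_i$ the assigned arm, we observe $A_i$, $X_i$, $M_i=M_i(A_i)$, and the entries of $Y_i=Y_i(A_i)$ at the attended visits. Write $\one_K$ for the vector of $K$ ones and $e=(0,\dots,0,1)^\top\in\mathbb R^K$.

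\begin{assumption}\label{as:1}
(a) $W_1,\dots,W_n$ are independent copies of a vector $W$.
(b) For each $j$, $M(j)$ is independent of $(Y(j),X)$, and its distribution does not depend on $j$.
(c) $P\{M(j)=\one_K\}>0$.
\end{assumption}

With $\mu_j=E[Y(j)]$, the target $\Delta^*\in\mathbb R^J$ has entries $\Delta^*_j=e^\top(\mu_j-\mu_0)$.

\subsection{Simple and stratified randomization}

Fix allocation proportions $\pi_j>0$ with sum 1. Under simple randomization, the $A_i$ are independent draws from $(\pi_0,\dots,\pi_J)$, independent of the $W_i$. Under stratified randomization, permuted blocks are used within the levels of a baseline variable $S$, which takes finitely many values, each with positive probability. As in \citet{WangDu}, $X$ contains dummy variables for $S$. Hence \emph{every function of $S$ is an affine function of $X$}.

Let $n_s$ count the participants in stratum $s$, and $n_{js}$ those among them in arm $j$. We use two properties of stratified randomization:
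\begin{itemize}
\item[(D1)] given $(S_1,\dots,S_n)$, the assignments are independent of $(W_1,\dots,W_n)$;
\item[(D2)] $n_{js}-\pi_jn_s=o_p(\sqrt n)$ for all $j$ and $s$.
\end{itemize}
The difference in (D2) is in fact bounded by the block length.

Symbols without the index $i$ refer to a generic pair $(A,W)$, where $A$ is independent of $W$ and $P(A=j)=\pi_j$. We put $Y=Y(A)$ and $M=M(A)$. Assumption~\ref{as:1}(b) gives
\begin{equation}\label{eq:indep}
M\text{ is independent of }(A,X,Y),\qquad A\text{ is independent of }X.
\end{equation}
Under either design, $P_nf=n^{-1}\sum_if(A_i,W_i)$ and $\overline X=P_nX$. We write $V_1\succeq V_2$ when $V_1-V_2$ is positive semi-definite.

\section{Estimators}\label{sec:est}

Each of the four working models says that, given $X$ and $A=j$,
\[
Y\sim N(a_j+B_jX,\ \Sigma_j),
\]
where the intercepts $a_0,\dots,a_J\in\mathbb R^K$ are unrestricted, $B_j$ is a $K\times p$ matrix and $\Sigma_j$ is positive definite. The models differ in the following restrictions.
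\begin{center}
\begin{tabular}{lll}
\toprule
Model & Slopes & Covariance matrices\\
\midrule
ANCOVA & $B_j=B$ & $\Sigma_j$ is the identity\\
MMRM-I & $B_j=\one_K\beta^\top$ & $\Sigma_j=\Sigma$\\
MMRM-II & $B_j=B$ & $\Sigma_j=\Sigma$\\
IMMRM & unrestricted & unrestricted\\
\bottomrule
\end{tabular}
\end{center}
Each model is fitted to the observed outcomes by maximum likelihood, and $\Delta^*$ is estimated by the vector $\widehat\Delta$ with entries
\[
\widehat\Delta_j=e^\top(\widehat a_j+\widehat B_j\overline X)-e^\top(\widehat a_0+\widehat B_0\overline X).
\]
These are the four estimators of \citet{WangDu}. In the first three rows $\overline X$ cancels, leaving the treatment coefficient at visit $K$. In the first row the likelihood splits into one least squares problem per visit, and the last of these is the usual complete-case ANCOVA.

For $m\in\{0,1\}^K$, let $\Omega_m(\Sigma)$ be the $K\times K$ matrix obtained by inverting the submatrix of $\Sigma$ indexed by $\{t:m_t=1\}$ and putting zeros elsewhere. It is symmetric, positive semi-definite and continuous in $\Sigma$. It equals $0$ for $m=0$ and $\Sigma^{-1}$ for $m=\one_K$. By Assumption~\ref{as:1}(c),
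\[
H(\Sigma)=E[\Omega_M(\Sigma)]
\]
is therefore positive definite. The definition also gives
\begin{equation}\label{eq:Omega}
\Omega_m(\Sigma)\,\Sigma\,v=v\quad\text{whenever $v_t=0$ for all $t$ with $m_t=0$}.
\end{equation}

For a participant in arm $j$, put $r=Y-a_j-B_jX$ and $\Omega=\Omega_M(\Sigma_j)$. The gradients of the log-likelihood in $a_j$, $B_j$ and $\Sigma_j$ are
\begin{equation}\label{eq:score}
\Omega r,\qquad \Omega rX^\top,\qquad \tfrac12\,\Omega(rr^\top-\Sigma_j)\Omega .
\end{equation}
Let $\theta$ denote the free parameters of a model and $\psi(\theta)$ its score. The restrictions are affine, so each entry of $\psi$ is a fixed linear combination of the entries of \eqref{eq:score} multiplied by $I\{A=j\}$.

\begin{assumption}[Regularity conditions]\label{as:2}
(a) $X$ and the $Y(j)$ have finite second moments, and $\Var(X)$ is nonsingular.
(b) For each of MMRM-I, MMRM-II and IMMRM, there is a compact set $\Theta$ of parameter values in which $E[\psi(\theta)]$ has exactly one zero. With probability tending to one, the fitted value $\widehat\theta$ lies in $\Theta$ and solves $P_n\psi(\theta)=0$.
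\end{assumption}

Section~\ref{sec:reg} checks that the conditions of Wang and Du imply Assumption~\ref{as:2}. Shifting $X$ by a constant only reparametrizes the intercepts, and affects neither $\widehat\Delta$ nor the assumptions. From now on we take $E[X]=0$.

\section{Main results}\label{sec:main}

\subsection{Asymptotic theory}

\begin{theorem}[\citealp{WangDu}]\label{thm}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. No working model need be correct. Under both simple and stratified randomization, each of the four estimators $\widehat\Delta^{\est}$ is consistent for $\Delta^*$, and $\sqrt n(\widehat\Delta^{\est}-\Delta^*)$ has a centered normal limit. Call its covariance matrix $\widetilde V^{\est}$ under simple randomization and $V^{\est}$ under stratified randomization. Then, for ANCOVA, MMRM-I and MMRM-II,
\begin{equation}\label{eq:order}
\widetilde V^{\est}\succeq V^{\est}\succeq\widetilde V^{\imm}=V^{\imm}.
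\end{equation}
\end{theorem}

The proof identifies both gaps in \eqref{eq:order}. Define the least squares slope, residual covariance matrix and residual by
\[
B_j^*=\Cov\{Y(j),X\}\Var(X)^{-1},\qquad \Sigma_j^*=\Var\{Y(j)-B_j^*X\},\qquad \epsilon=Y-\mu_A-B_A^*X .
\]
Fix an estimator, and let $(\uB_j,\uS_j)$ be the probability limit of $(\widehat B_j,\widehat\Sigma_j)$. Lemma~\ref{lem:limits} shows that this limit exists, and that it is $(B_j^*,\Sigma_j^*)$ for IMMRM. The weights of Section~\ref{sec:example} become
\[
w_j=\Omega_M(\uS_j)H(\uS_j)^{-1}e,\qquad w_j^*=\Omega_M(\Sigma_j^*)H(\Sigma_j^*)^{-1}e .
\]
Both are functions of $M$ that \emph{vanish at missed visits and have mean $e$}. Put also
\[
D_j=B_j^*-\uB_j,\qquad d_j=D_j^\top e,\qquad Z_j=I\{A=j\}/\pi_j,\qquad X_S=E[X\mid S].
\]
We show that the influence function for the final mean in arm $j$ is the sum of the five uncorrelated terms
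\begin{equation}\label{eq:U}
\begin{aligned}
U_j^{(0)}&=Z_jw_j^{*\top}\epsilon+e^\top B_j^*X &&\text{(IMMRM)},\\
U_j^{(1)}&=Z_j(w_j-w_j^*)^\top\epsilon &&\text{(wrong covariance matrix)},\\
U_j^{(2)}&=Z_j(w_j-e)^\top D_jX &&\text{(wrong slope, missed visits)},\\
U_j^{(3)}&=(Z_j-1)\,d_j^\top(X-X_S) &&\text{(wrong slope, imbalance within strata)},\\
U_j^{(4)}&=(Z_j-1)\,d_j^\top X_S &&\text{(wrong slope, imbalance in stratum counts)}.
\end{aligned}
\end{equation}
Let $U^{(l)}=(U_0^{(l)},\dots,U_J^{(l)})^\top$, let $L$ be the matrix that maps $(x_0,\dots,x_J)$ to $(x_1-x_0,\dots,x_J-x_0)$, and let $C_l=\Var(LU^{(l)})$. The proof gives
\begin{equation}\label{eq:sum}
\widetilde V^{\est}=C_0+C_1+C_2+C_3+C_4,\qquad V^{\est}=C_0+C_1+C_2+C_3 .
\end{equation}
The matrix $C_0$ is common to all four estimators, and for IMMRM the other terms vanish.

\subsection{When IMMRM brings no precision gain}

Let $b_j=B_j^{*\top}e$ and $\Gamma=E[\Var(X\mid S)]$.

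\begin{proposition}\label{prop}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $V^{\est}=V^{\imm}$ if and only if all of the following hold:
\begin{itemize}
\item[(a)] $w_j=w_j^*$ almost surely, for every $j$;
\item[(b)] $D_j^\top w_j$ is almost surely constant, for every $j$;
\item[(c)] $\Gamma(\pi_0d_1+\pi_1d_0)=0$ if $J=1$, and $\Gamma d_0=\dots=\Gamma d_J=0$ if $J\ge2$.
\end{itemize}
For ANCOVA and MMRM-II, (c) means that $\Gamma b_0=\dots=\Gamma b_J$ or that there are two arms with $\pi_0=\pi_1$. For ANCOVA, (a) means that $P(M_t=1,M_K=0)\,(\Sigma_j^*)_{tK}=0$ for all $j$ and $t$, and (b) means that $P(M_K=1)=1$ or $b_0=\dots=b_J$.
\end{proposition}

These conditions agree with Proposition 1 in the supplement to the arXiv version of \citet{WangDu}, except for two index ranges. First, for MMRM-I and MMRM-II, their form of (b) leaves out the pattern $M=0$, which must be included when it can occur. To see this, take two equally allocated arms with $b_0\ne b_1$, and let $M$ take exactly the values $0$ and $\one_K$. Then MMRM-II satisfies (a) and (c) and has only one nonempty pattern, yet (b) fails. Second, for MMRM-I with $J=1$, their statement also asks that $\Gamma d_0=0$. This appears to be a misprint, since their proof does not impose it.

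\section{Discussion}\label{sec:disc}

The identity \eqref{eq:sum} shows what each feature of IMMRM achieves. Arm-specific slopes remove $C_2$, $C_3$ and $C_4$, and arm-specific covariance matrices then remove $C_1$. Stratification removes only $C_4$, so it has nothing to add to IMMRM. Non-monotone missingness costs no extra work, because the comparison never looks at individual patterns.

For a competitor of IMMRM, the proof of Theorem~\ref{thm} uses only the intercept equations and the convergence of $(\widehat B_j,\widehat\Sigma_j)$ to constants that do not depend on the design, with $\uS_j$ positive definite. The theorem therefore extends to every estimator with these properties. Examples are the unadjusted estimator, the ANHECOVA estimator of \citet{YeEtAl}, and fits with a structured covariance matrix or by restricted maximum likelihood whenever they converge in this sense.

The comparison is asymptotic and concerns linear adjustment only. It relies on \eqref{eq:indep} throughout, so it says nothing about outcomes that are merely missing at random.

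\appendix
\section*{Supplementary Material}

Section~\ref{sec:reg} compares the regularity conditions with the original ones. Section~\ref{sec:lem} proves two lemmas, and Section~\ref{sec:proofs} proves Theorem~\ref{thm} and Proposition~\ref{prop}.

\section{Regularity conditions}\label{sec:reg}

\citet{WangDu} define each estimator as a root of the sample score and impose six conditions. Their (1) and (3) ask for a compact parameter set in which the expected score has a unique zero, lying in the interior. This gives Assumption~\ref{as:2}(b). For IMMRM they append $\Delta$ to $\theta$. Deleting these coordinates preserves compactness, and the proof of Lemma~\ref{lem:limits} shows that uniqueness is automatic in that model.

Their (6) asks that the Jacobian of the score be square integrable with nonsingular mean. For ANCOVA, the Jacobian is $-M_K$ times the outer product of the regressors, so $\Var(X)$ is finite and nonsingular. Their (2) asks that the score be square integrable. On the event $M=\one_K$ the MMRM intercept score is $\Sigma^{-1}r$, so Assumption~\ref{as:1} gives $E\|Y(j)\|^2<\infty$. Thus Assumption~\ref{as:2}(a) also holds. We make no other use of their conditions.

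\section{Lemmas}\label{sec:lem}

\begin{lemma}\label{lem:clt}
Let $f=f(A,W)$ be an integrable random vector. Under either design, $P_nf\to E[f]$ in probability. If $E[f]=0$ and $E\|f\|^2<\infty$, then $\sqrt nP_nf$ converges in distribution to $N\{0,\Var(f)\}$ under simple randomization and to $N\{0,\Var(f-g)\}$ under stratified randomization, where
\[
g=E[f\mid A,S]-E[f\mid S].
\]
\end{lemma}

\begin{proof}
Under simple randomization the terms are independent and identically distributed. Under stratified randomization, condition on $\mathcal D=(A_i,S_i)_{i\le n}$. By (D1), the terms are then independent, and the $n_{js}$ terms in cell $(j,s)$ have the distribution of $f$ given $A=j,S=s$. By (D2), $n_{js}/n\to\pi_jP(S=s)$ in probability. The law of large numbers in each cell gives the first claim.

For the second, write $f=u+g+h$, with $u=f-E[f\mid A,S]$ and $h=E[f\mid S]$. Since $\sum_j\pi_jg(j,s)=0$ for every $s$,
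\[
\sqrt nP_ng=n^{-1/2}\sum_{j,s}(n_{js}-\pi_jn_s)\,g(j,s)=o_p(1).
\]
In cell $(j,s)$, $u$ has mean zero, so its characteristic function satisfies $\chi_{js}(\tau/\sqrt n)=1-\tau^\top\Var(u\mid A=j,S=s)\tau/(2n)+o(1/n)$. Hence, in probability,
\[
E\bigl[\exp(\mathrm i\tau^\top\sqrt nP_nu)\mid\mathcal D\bigr]=\prod_{j,s}\chi_{js}(\tau/\sqrt n)^{n_{js}}\longrightarrow\exp\{-\tau^\top\Var(u)\tau/2\}.
\]
The vector $\sqrt nP_nh$ is a function of $\mathcal D$, and it obeys the classical central limit theorem because the $S_i$ are independent and identically distributed. Multiply the last display by $\exp(\mathrm i\tau^\top\sqrt nP_nh)$ and take expectations. By bounded convergence, $\sqrt nP_n(u+h)$ tends to $N\{0,\Var(u)+\Var(h)\}$. As $u$ and $h$ are uncorrelated, this covariance matrix is $\Var(f-g)$.
\end{proof}

\begin{lemma}\label{lem:limits}
Under Assumptions~\ref{as:1} and~\ref{as:2}, in each model $(\widehat B_j,\widehat\Sigma_j)$ converges in probability to a constant $(\uB_j,\uS_j)$, the same under both designs, with $\uS_j$ positive definite. For IMMRM the limit is $(B_j^*,\Sigma_j^*)$. For ANCOVA and MMRM-II, $\uB_j=\sum_k\pi_kB_k^*$.
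\end{lemma}

\begin{proof}
We first examine the zeros of $E[\psi]$. By \eqref{eq:indep}, the means of \eqref{eq:score} given $A=j$ are
\[
H(\Sigma_j)(\mu_j-a_j),\qquad H(\Sigma_j)(B_j^*-B_j)\Var(X),\qquad \tfrac12E[\Omega G_j\Omega],
\]
where $G_j=E[rr^\top\mid A=j]-\Sigma_j$. Every zero thus has $a_j=\mu_j$. For ANCOVA and MMRM-II, the $\pi$-weighted sum of the second expression vanishes, which means that $B=\sum_k\pi_kB_k^*$. For IMMRM, all three expressions vanish in every arm. Then $B_j=B_j^*$ and $G_j=\Sigma_j^*-\Sigma_j$, and in the Frobenius norm
\[
0=\tr\bigl(G_jE[\Omega G_j\Omega]\bigr)=E\|\Omega^{1/2}G_j\Omega^{1/2}\|^2 .
\]
Since $\Omega$ is nonsingular with positive probability, $G_j=0$.

Each entry of $P_n\psi(\theta)$ is a finite linear combination of averages $P_n[I\{A=j,M=m\}\,Q(X,Y)]$, where $Q$ is a monomial of degree at most two, with coefficients continuous in $\theta$. These averages converge by Lemma~\ref{lem:clt}. For ANCOVA, $P_n\psi=0$ is a square linear system whose limit has exactly one solution, so its solution converges. For the other models, $P_n\psi\to E[\psi]$ uniformly on $\Theta$ in probability. By continuity and compactness, $E[\psi]$ is bounded away from $0$ on $\Theta$ outside any neighborhood of its zero, so $\widehat\theta$ converges to that zero.
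\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm}}

\textbf{Outline of the proof:} We obtain the influence function from the intercept equations, show that its five parts are uncorrelated, and identify the last part with the function $g$ of Lemma~\ref{lem:clt}. The argument is the same for all four estimators.

\begin{proof}
\emph{Step 1: linearization.} As $a_j$ is unrestricted, the fit satisfies
\[
P_n\bigl[Z_j\,\Omega_M(\widehat\Sigma_j)(Y-\widehat a_j-\widehat B_jX)\bigr]=0
\]
with probability tending to one. With $Z_{jm}=Z_jI\{M=m\}$, this reads
\[
\Bigl\{\sum_m\Omega_m(\widehat\Sigma_j)P_nZ_{jm}\Bigr\}(\widehat a_j-\mu_j)
=\sum_m\Omega_m(\widehat\Sigma_j)\Bigl\{P_n[Z_{jm}(Y-\mu_j)]-\widehat B_jP_n[Z_{jm}X]\Bigr\}.
\]
By the two lemmas, the matrix on the left tends to the nonsingular matrix $H(\uS_j)$. By \eqref{eq:indep}, the vectors $Z_{jm}(Y-\mu_j)$ and $Z_{jm}X$ have mean zero, as does $X$. Their averages are therefore $O_p(n^{-1/2})$ by Lemma~\ref{lem:clt}, and replacing the matrices that multiply them by their limits costs $o_p(n^{-1/2})$. We obtain
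\[
e^\top(\widehat a_j+\widehat B_j\overline X-\mu_j)=P_n\phi_j+o_p(n^{-1/2}),\qquad
\phi_j=Z_jw_j^\top(Y-\mu_j-\uB_jX)+e^\top\uB_jX .
\]
The vector $\phi=(\phi_0,\dots,\phi_J)^\top$ has mean zero and finite variance, and $\sqrt n(\widehat\Delta-\Delta^*)=\sqrt nP_n(L\phi)+o_p(1)$. Lemma~\ref{lem:clt} now gives asymptotic normality, and hence consistency, under both designs.

\medskip
\emph{Step 2: orthogonality.} On the event $A=j$ we have $Y-\mu_j-\uB_jX=\epsilon+D_jX$. Therefore
\begin{equation}\label{eq:phi}
\phi_j=Z_jw_j^\top\epsilon+Z_jw_j^\top D_jX+e^\top B_j^*X-d_j^\top X=U_j^{(0)}+U_j^{(1)}+U_j^{(2)}+U_j^{(3)}+U_j^{(4)},
\end{equation}
as one sees by adding the lines of \eqref{eq:U}. In each arm, $\epsilon$ is orthogonal to all affine functions of $X$, and these include the stratum indicators. With \eqref{eq:indep}, this gives
\begin{equation}\label{eq:eps}
E[\epsilon X^\top\mid A,M]=0,\qquad E[\epsilon\mid A,M,S]=0,\qquad E[\epsilon\epsilon^\top\mid A,M]=\Sigma_A^* .
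\end{equation}
Count the two summands of $U^{(0)}$ separately. Then \eqref{eq:U} has two terms linear in $\epsilon$ and four terms linear in $(X,X_S)$, all with mean zero and with coefficients that depend only on $(A,M)$. By \eqref{eq:eps}, the first group is uncorrelated with the second.

In the first group, entries for different arms have product zero. For the same arm, $w_j-w_j^*$ vanishes at missed visits and has mean zero, so \eqref{eq:eps} and \eqref{eq:Omega} give
\begin{align*}
E\bigl[Z_j^2\,w_j^{*\top}\epsilon\epsilon^\top(w_j-w_j^*)\bigr]
&=\pi_j^{-1}e^\top H(\Sigma_j^*)^{-1}E\bigl[\Omega_M(\Sigma_j^*)\Sigma_j^*(w_j-w_j^*)\bigr]\\
&=\pi_j^{-1}e^\top H(\Sigma_j^*)^{-1}E[w_j-w_j^*]=0 .
\end{align*}
In the second group, we use the mutual independence of $M$, $A$ and $X$:
\begin{itemize}
\item since $E[w_j]=e$, $U^{(2)}$ has mean zero given $(A,X)$, which determines the other three terms;
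\item since $E[Z_j]=1$, $U^{(3)}$ and $U^{(4)}$ have mean zero given $X$, which determines every $e^\top B_k^*X$;
\item since $E[X-X_S\mid S]=0$, $U^{(3)}$ has mean zero given $(A,S)$, which determines $U^{(4)}$.
\end{itemize}
Thus the vectors $U^{(0)},\dots,U^{(4)}$ are pairwise uncorrelated.

\medskip
\emph{Step 3: the effect of stratification.} By \eqref{eq:phi}, \eqref{eq:eps} and $E[w_j]=e$,
\[
E[\phi_j\mid A,S]=U_j^{(4)}+e^\top B_j^*X_S,\qquad E[\phi_j\mid S]=e^\top B_j^*X_S .
\]
So, for $f=L\phi$, the function $g$ of Lemma~\ref{lem:clt} is $LU^{(4)}$. That lemma and Step 2 give \eqref{eq:sum}. The term $U^{(0)}$ does not depend on the estimator. For IMMRM, Lemma~\ref{lem:limits} gives $w_j=w_j^*$ and $D_j=0$, so the other four terms vanish and $\widetilde V^{\imm}=V^{\imm}=C_0$. Every $C_l$ is a covariance matrix, and \eqref{eq:order} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

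\begin{proof}
By \eqref{eq:sum}, equality holds if and only if $LU^{(l)}=0$ almost surely for $l=1,2,3$, that is, if and only if each of these $U^{(l)}$ has all its entries equal.

For $l=1,2$, at most one entry is nonzero, so all entries must vanish. Given $M$, the second moments of $U_j^{(1)}$ and $U_j^{(2)}$ are
\[
\pi_j^{-1}(w_j-w_j^*)^\top\Sigma_j^*(w_j-w_j^*)\quad\text{and}\quad\pi_j^{-1}(w_j-e)^\top D_j\Var(X)D_j^\top(w_j-e).
\]
Both $\Sigma_j^*$ and $\Var(X)$ are positive definite, the former by Lemma~\ref{lem:limits}. Since $E[w_j]=e$, we obtain (a) and (b).

For $l=3$, put $\xi_j=d_j^\top(X-X_S)$. These variables are independent of $A$. Considering each event $A=k$, the requirement becomes $(\pi_k^{-1}-1)\xi_k=-\xi_j$ almost surely for all $j\ne k$. If $J=1$, both equations say that $\pi_0\xi_1+\pi_1\xi_0=0$. If $J\ge2$, any two of the $\xi_j$ are equal, as we may choose $k$ to be a third index, and the equations then reduce to $\xi_k=0$ for all $k$. Finally, $v^\top(X-X_S)=0$ almost surely if and only if $\Gamma v=0$. This gives (c).

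For ANCOVA and MMRM-II, Lemma~\ref{lem:limits} gives $d_j=b_j-\sum_k\pi_kb_k$. When $J=1$, it follows that $\pi_0d_1+\pi_1d_0=(\pi_0-\pi_1)(b_1-b_0)$. These two formulas give the stated form of (c).

For ANCOVA, $w_j=M_Ke/q$ with $q=P(M_K=1)$. Then $D_j^\top w_j=M_Kd_j/q$, which gives the stated form of (b). For (a), note that $w_j^*$ is the only vector of the form $\Omega_M(\Sigma_j^*)\lambda$, with $\lambda$ constant, that has mean $e$. Also $w_j=\Omega_M(\Sigma_j^*)\Sigma_j^*w_j$ by \eqref{eq:Omega}, and $w_j$ has mean $e$. Hence $w_j=w_j^*$ almost surely if and only if $\Sigma_j^*w_j$ almost surely agrees with a constant vector at the attended visits. The $t$th entry of $\Sigma_j^*w_j$ is $(\Sigma_j^*)_{tK}M_K/q$. Because $P(M_t=1,M_K=1)>0$, this entry is constant on $\{M_t=1\}$ exactly when $P(M_t=1,M_K=0)\,(\Sigma_j^*)_{tK}=0$.
\end{proof}

\end{document}
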